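# A SHORT PROOF OF THE DECOMPOSITION THEOREM FOR INFLUENCE DIAGRAMS

Claude

*Autonomous unpublished manuscript*

Smith's decomposition theorem says that two decomposable influence diagrams on the same finite set of nodes make equivalent conditional independence (c.i.) statements whenever their graphs differ only in the directions of the edges. It is proved here by a single induction from three standard properties of c.i., with no positivity condition. The proof reverses no edge and uses no separation criterion. A change to its last step extends it to any two acyclic diagrams with the same adjacencies and immoralities, which is the sufficiency half of the Verma–Pearl criterion.

*Key words and phrases.* Conditional independence, decomposable graphs, influence diagrams, Markov equivalence, semi-graphoids.

## 1. Introduction.

A client usually describes a model by passing from causes to effects, while the statistician who uses it must often reason the other way. It therefore matters when the arrows of an influence diagram can be redirected without altering what it asserts. The main theorem of Smith (1989), his Theorem 7.1, shows that nothing is altered if the diagram is decomposable both before and after the change. Unlike the related result of Kiiveri, Speed and Carlin (1984), it needs no positivity. Indeed it holds for every relation having three properties of c.i. given by Dawid (1979), so a proof at full strength cannot proceed by cancelling densities or entropies.

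Two routes to the theorem are well known. The first turns one graph into the other an edge at a time. Smith took this route, and short constructions of suitable sequences of reversals were later given by Chickering (1995) and Kočka, Bouckaert and Studený (2001). The second shows that a diagram implies every statement given by a graphical separation criterion [Verma and Pearl (1990) and Lauritzen, Dawid, Larsen and Leimer (1990)], and then compares the separations of the two graphs. For a recent use of the second route, with quantum c.i., see Lauritzen and Zwiernik (2026).

The proof given here sets aside the last node of *each* diagram. The inductive hypothesis accounts for all but two statements on either side, and these are matched directly.

The ingredients have precedents. Comparing two last elements is the pattern of the usual proof of the Jordan–Hölder theorem, and Smith uses it in his Theorem 4.2 for two numberings of one graph. The two calculations in Lemma 3.1 below are essentially those inside his Lemmas 4.1 and 6.1. What I believe to be new is the observation that this induction can be run on two different graphs, so that it proves the decomposition theorem outright.

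Section 2 fixes notation and Section 3 contains the whole proof. Section 4 recovers as consequences the renumbering and reversal theorems on which the original proof rested. Section 5 compares the arguments.

## 2. Conditional independence and influence diagrams.

Let $A$ be a finite set of uncertain quantities. We identify an element with the set containing only that element. All that is assumed of the relation $\cdot\perp\!\!\!\perp\cdot\mid\cdot$ is that the following hold for all subsets $X,Y,Z,W$ of $A$.

PROPERTY 1. $X\perp\!\!\!\perp Y\mid Y\cup W$.

PROPERTY 2. $X\perp\!\!\!\perp Y\mid W$ iff $Y\perp\!\!\!\perp X\mid W$.

PROPERTY 3. $X\perp\!\!\!\perp Y\cup Z\mid W$ iff both $X\perp\!\!\!\perp Y\mid Z\cup W$ and $X\perp\!\!\!\perp Z\mid W$.

Let $G$ be a directed acyclic graph on $A$. The *direct predecessors* (d.p.'s) of a node $v$ are the nodes with an edge into $v$, and they form the set $P(v)$. Two nodes are *joined* if there is an edge between them in either direction, and $N(v)$ is the set of nodes joined to $v$. A numbering $\alpha$ of $A$ is *compatible* with $G$ if it puts every node after its d.p.'s.

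An *influence diagram* (I.D.) $I$ consists of such a graph, a compatible numbering $\alpha$ and the statements

$$v\perp\!\!\!\perp\{u:\alpha(u)<\alpha(v)\}\mid P(v),\qquad v\in A. \tag{2.1}$$

The statement for the first node is an instance of Property 1. We do not assume that the choice of $\alpha$ is immaterial; this will come out of the proof.

Write $I_1\Rightarrow I_2$ if the statements of $I_2$ can be deduced from those of $I_1$ by Properties 1–3, and $I_1\equiv I_2$ if the converse also holds. Two I.D.'s on $A$ are *similar* if the same pairs of nodes are joined in both, so that they share the sets $N(v)$. An I.D. is *decomposable* if any two distinct d.p.'s of a node are joined.

For $B\subseteq A$ and $v\notin B$, let $c(v,B)$ denote the statement

$$v\perp\!\!\!\perp B\mid N(v)\cap B.$$

It has the same meaning in similar I.D.'s. Let $I[B]$ be the conjunction of the statements

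$$c\bigl(v,\{u\in B:\alpha(u)<\alpha(v)\}\bigr),\qquad v\in B.$$

The d.p.'s of $v$ are exactly the earlier nodes joined to $v$, so $I[A]$ is (2.1). If $v$ is the last node of $B$ under $\alpha$, then by definition

$$I[B]\iff I[B\setminus v]\ \ \&\ \ c(v,B\setminus v). \tag{2.2}$$

## 3. The decomposition theorem.

We first show when two nodes can be added to a set in either order.

LEMMA 3.1. *Let $U\subseteq A$ and let $x,y$ be distinct nodes outside $U$. If $x$ and $y$ are joined, suppose that $N(x)\cap U=N(y)\cap U$. Then*

$$c(y,U)\ \&\ c(x,U\cup y)\iff c(x,U)\ \&\ c(y,U\cup x). \tag{3.1}$$

PROOF. It is enough to put the left side in a form symmetric in $x$ and $y$. Let $W=N(x)\cap U$.

If $x$ and $y$ are not joined, $c(x,U\cup y)$ reads $x\perp\!\!\!\perp y\cup U\mid W$. By Property 3, since $W\subseteq U$, the left side is equivalent to

$$c(y,U)\ \ \&\ \ c(x,U)\ \ \&\ \ x\perp\!\!\!\perp y\mid U,$$

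which is symmetric by Property 2.

If they are joined, $c(y,U)$ reads $y\perp\!\!\!\perp U\mid W$ and $c(x,U\cup y)$ reads $x\perp\!\!\!\perp U\cup y\mid y\cup W$. By Properties 3 and 1 the latter is equivalent to $x\perp\!\!\!\perp U\mid y\cup W$. So by Properties 2 and 3 the left side is equivalent to the symmetric statement

$$U\perp\!\!\!\perp\{x,y\}\mid W.\qquad\square$$

THEOREM 3.2 (Smith's decomposition theorem). *Let $I_1$ and $I_2$ be similar decomposable I.D.'s on $A$, with any compatible numberings. Then $I_1\equiv I_2$.*

PROOF. We show by induction on $|B|$ that $I_1[B]\iff I_2[B]$ for every $B\subseteq A$. For empty $B$ there is nothing to prove. Otherwise let $x$ be the last node of $B$ in $I_1$, and $y$ the last in $I_2$. If $x=y$, the claim follows from (2.2) and the inductive hypothesis.

If $x\ne y$, put $U=B\setminus\{x,y\}$. Using (2.2), the inductive hypothesis and (2.2) again,

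$$\begin{aligned}
I_1[B]&\iff I_1[U\cup y]\ \ \&\ \ c(x,U\cup y)\\
&\iff I_2[U\cup y]\ \ \&\ \ c(x,U\cup y)\\
&\iff I_2[U]\ \ \&\ \ c(y,U)\ \ \&\ \ c(x,U\cup y).
\end{aligned}$$

In the same way,

$$I_2[B]\iff I_1[U]\ \ \&\ \ c(x,U)\ \ \&\ \ c(y,U\cup x).$$

Since $I_1[U]\iff I_2[U]$ by the inductive hypothesis, it remains only to check the condition of Lemma 3.1.

Suppose that $x$ and $y$ are joined, and let $z\in U$ be joined to $x$. Both $z$ and $y$ precede $x$ in $I_1$, so both are d.p.'s of $x$ there. By decomposability $z$ is joined to $y$. Thus $N(x)\cap U\subseteq N(y)\cap U$, and the same argument in $I_2$ gives the reverse inclusion. $\square$

EXAMPLE 3.3. Let $I_1$ be the Markov chain $v_1\to\cdots\to v_m$, with $m\ge3$, and let $I_2$ be the reversed chain. For $B=A$ we have $x=v_m$, $y=v_1$ and $U=\{v_2,\dots,v_{m-1}\}$. The proof reduces each diagram to the shorter chain on $U$ together with

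$$v_1\perp\!\!\!\perp U\mid v_2,\qquad v_m\perp\!\!\!\perp U\mid v_{m-1},\qquad v_1\perp\!\!\!\perp v_m\mid U.$$

This list is unchanged when time is reversed.

## 4. Renumbering and edge reversal in general diagrams.

Nothing in this section is needed for Theorem 3.2. Decomposability entered only in the last paragraph of that proof, where a weaker assumption will serve. An *immorality* is a configuration $z\to x\leftarrow y$ in which $z$ and $y$ are distinct and not joined, so the decomposable I.D.'s are those with no immoralities. The next result is the sufficiency half of the equivalence criterion of Verma and Pearl (1991) and Frydenberg (1990).

THEOREM 4.1. *If $I_1$ and $I_2$ are similar I.D.'s on $A$ with the same immoralities, then $I_1\equiv I_2$.*

PROOF. Repeat the proof of Theorem 3.2, replacing the appeal to decomposability as follows. If $z$ were not joined to $y$, then $z\to x\leftarrow y$ would be an immorality of $I_1$ and hence of $I_2$. This is impossible because $x$ precedes $y$ in $I_2$. $\square$

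Taking the two graphs to be equal gives Smith's Theorem 4.2.

COROLLARY 4.2. *Any two compatible numberings of a directed acyclic graph give equivalent I.D.'s.*

We also obtain his Theorem 6.2, the general form of the reversal rule of Howard and Matheson (1981).

COROLLARY 4.3. *Let $x\to y$ be an edge of the graph $G$ of $I$, and put $K=(P(x)\cup P(y))\setminus x$. Form $G_1$ by giving $y$ the d.p.'s $K$ and $x$ the d.p.'s $K\cup y$, leaving the d.p.'s of other nodes unchanged. If $G_1$ is acyclic and $I_1$ is an I.D. with graph $G_1$, then $I\Rightarrow I_1$.*

PROOF. Let $G'$ be $G_1$ with $y\to x$ replaced by $x\to y$, so that $G'$ contains $G$. In the numbering of $I_1$, move $x$ to the place just before $y$. All of $K$ precedes $y$, and $x$ has only moved earlier, so the new numbering $\alpha'$ is compatible with $G'$ and hence with $G$. Let $I'$ be the I.D. given by $G'$ and $\alpha'$. By Corollary 4.2 we may suppose that $I$ is also numbered by $\alpha'$.

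When $P\subseteq P'\subseteq B$, Property 3 with $Y=B$, $Z=P'$ and $W=P$ shows that $v\perp\!\!\!\perp B\mid P$ implies $v\perp\!\!\!\perp B\mid P'$. Hence $I\Rightarrow I'$.

In $G'$ and $G_1$ every node of $K$ is joined to both $x$ and $y$, so the edge between $x$ and $y$ lies in no immorality of either graph. Their other edges agree, and Theorem 4.1 gives $I'\equiv I_1$. $\square$

## 5. Some links with earlier proofs.

Smith reaches his Theorem 7.1 through five preliminary results: Lemma 4.1, Theorem 4.2, Lemma 6.1, Theorem 6.2 and Corollary 6.3. The full argument contains three inductions and a minimal counterexample. Section 3 has one lemma and one induction.

The later reversal arguments are short, but their graphical part alone does not give the theorem. Chickering (1995) and Kočka, Bouckaert and Studený (2001) select a *covered* edge $x\to y$, meaning one with $P(y)=P(x)\cup x$. They need its reversal to preserve acyclicity and the immoralities, and they then iterate. To deduce Theorem 3.2 one must still show from Properties 1–3 that each reversal preserves the statements (2.1), allowing for the accompanying change of numbering. Chickering justifies a single reversal by quoting the Verma–Pearl criterion. Smith's direct justification already uses both calculations of Lemma 3.1 and an induction of the same shape as ours.

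The selection of an edge, the checks on the intermediate graphs and the iteration are what Section 3 removes. The condition in Lemma 3.1 is the counterpart of covering, but it holds automatically for the two last nodes, even when the edge between them could not be reversed in either graph. For instance, take the complete graph on three nodes with two opposite numberings. Reversing that edge alone creates a cycle in both diagrams.

The separation route rests on the soundness of d-separation, which Verma and Pearl (1990) prove by an induction with four cases and an analysis of active paths. A second, graphical argument must then show that the two graphs have the same separations. In Section 3 the only graphical reasoning concerns the three nodes $x$, $y$ and $z$.

Both routes supply information that this proof does not: Chickering finds a shortest sequence of reversals, and d-separation identifies further consequences of a diagram. The decomposition theorem itself needs neither.
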